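\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Rot}{\mathcal R}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Convergence Thresholds for\\ Competitive Gradient Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when competitive gradient optimization (CGO) converges globally in zero-sum games. Suppose each player's curvature lies in $[\mu,L]$ and the mixed Hessian has singular values at least $\sigma$. For every interaction weight $\alpha>0$ we find the exact worst-case rate at which the CGO flow contracts the gradient. For $\alpha(L+\mu)>2$ the sign of this rate is the true threshold for global convergence: when it is negative, some game in the class has an attracting limit cycle. For strongly convex-concave games the threshold is $\alpha=4/(\sqrt L-\sqrt\mu)^2$. With suitable weights, CGO converges whenever the Hessian bounds guarantee that a stationary point exists, and under bilinear coupling we determine the threshold for every $\alpha>0$. For $\alpha$-coherent games with Lipschitz Hessian, we lower the number of second-order queries from $O(\epsilon^{-2})$ to $O(\epsilon^{-1})$, which is optimal for deterministic methods.
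\end{abstract}

\section{Introduction}

This paper concerns zero-sum games in which two players move at the same time,
\begin{equation}\label{eq:game}
\min_{x\in\R^m}f(x,y),\qquad \max_{y\in\R^n}f(x,y),
\end{equation}
and $f$ need not be convex or concave. Such games arise in adversarial training and generative modelling. Gradient descent ascent (GDA) moves $z=(x,y)$ against $g_0=(\nabla_xf,-\nabla_yf)$, and it already fails on $f=xy$. Competitive gradient descent (CGD), due to Sch\"afer and Anandkumar \cite{SA}, lets each player anticipate the other through the mixed Hessian. Vyas and Azizzadenesheli \cite{VA} gave this anticipation its own weight $\alpha$. Their method, CGO, moves against
\[
g_\alpha=(I+\alpha K)^{-1}g_0,\qquad K=\begin{bmatrix}0&\nabla^2_{xy}f\\-\nabla^2_{yx}f&0\end{bmatrix},
\]
and its continuous-time form, with the time scale set to one, is
\begin{equation}\label{eq:flow}
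\dot z=-g_\alpha(z).
\end{equation}

The main theorem of \cite{VA} is a sufficient condition, in terms of bounds on the blocks of the Hessian, for \eqref{eq:flow} to converge exponentially. It shows that interaction can make up for curvature of the wrong sign. It leaves open how much interaction is needed and which weights work. That paper also proves a local result in discrete time, and an $O(1/k)$ bound on $\|g_\alpha\|^2$ after $k$ steps of an optimistic variant on $\alpha$-coherent games.

Let both players have curvature in $[\mu,L]$, and let $\sigma$ bound the interaction from below. Our contributions are the following.
\begin{itemize}
\item We compute the \textbf{exact contraction rate} $\lambda_\alpha$ of \eqref{eq:flow}. If $\alpha(L+\mu)>2$ and $\lambda_\alpha<0$, we construct an \textbf{attracting limit cycle}. In this range no other Lyapunov function can improve the threshold (Theorem~\ref{thm:main}).
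\item Under bilinear coupling, we show that CGO converges on the whole class \textbf{if and only if} $\sigma^2>-\mu\max\{L,1/\alpha\}$ (Theorem~\ref{thm:bilinear}).
\item With one weight per player, CGO converges \textbf{whenever the Hessian bounds guarantee a stationary point}. This holds for separate bounds on the two players, and it holds globally in discrete time if the mixed Hessian is Lipschitz (Theorems~\ref{thm:centered} and~\ref{thm:discrete}).
\item For $\alpha$-coherent games with Lipschitz $p$-th derivative, $p\ge2$, we show that the deterministic $p$-th order query complexity is $\Theta(\epsilon^{-2/p})$ for every $\alpha$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}

\section{Related works}

\paragraph{Competitive updates}
The analyses in \cite{SA,VA} use $\|\nabla f\|^2$ as a Lyapunov function, as does the positive half of Theorem~\ref{thm:main}. Ma et al.\ \cite{Ma} extend CGD to many players and prove local convergence that is robust to strong competition. Chen and Wei \cite{CW} study skew-symmetric splittings for strongly monotone problems with a constant skew part. We know of no earlier exact threshold for global convergence of CGO on a class of nonlinear games.

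\paragraph{Other updates under strong interaction}
Abernethy, Lai and Wibisono \cite{ALW} prove linear convergence of Hamiltonian gradient descent on sufficiently bilinear games. Grimmer et al.\ \cite{Gr} do so for a damped proximal point method under interaction dominance. Table~\ref{tab:compare} compares these conditions with ours. Our condition makes the Hessian uniformly invertible. So Newton's flow also converges, and if the Hessian is bounded, so does the first-order method of Su, Zhang and Zhao \cite{SZZ}. We therefore do not claim that solvability of these games is new. Our results describe CGO, which uses only the mixed block of the Hessian, and our rates involve no upper bound on that block.

\paragraph{Higher-order updates}
For $\alpha=0$, the $O(\epsilon^{-2/p})$ bound under the Minty condition is due to Lin and Jordan \cite{LJ}. Vyas and Bullins \cite{VB,VB2} extend it to weak Minty conditions, and in \cite{VB} they apply their method to $g_\alpha$. Since $g_\alpha$ already contains second derivatives, this yields $O(\epsilon^{-2/(p-1)})$ from derivatives of $f$ up to order $p$. Theorem~\ref{thm:upper} removes this loss.

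\paragraph{Borrowed techniques}
The logarithmic cutoff in our cycle construction is the device behind Gromov's local flexibility lemma, as proved by B\"ar and Hanke \cite{BH}. The Lyapunov function in Theorem~\ref{thm:bilinear} is of Lur'e--Popov type \cite{Po}. Shifting by the midpoint of a spectral interval is classical in nonresonance theory \cite{Maw}. Theorem~\ref{thm:upper} uses the relative-error separation idea of Solodov and Svaiter \cite{SS}, and Theorem~\ref{thm:lower} adapts the hard function and resisting oracle of Carmon et al.\ \cite{CDHS}.

\section{Preliminaries}

Norms are Euclidean or operator norms, and $f$ is at least $C^2$. A point is \emph{stationary} if $\nabla f=0$ there, or equivalently $g_\alpha=0$. The Jacobian of $g_0$ is $S+K$, where $S=\operatorname{diag}(\nabla^2_{xx}f,-\nabla^2_{yy}f)$ is symmetric and $K$ is skew. In particular $\|(I+\alpha K)^{-1}\|\le1$. The field $g_\alpha$ is continuous, and statements about trajectories apply to every solution of \eqref{eq:flow}.

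\begin{definition}[Hessian bounds]
For $\mu<L$ and $\sigma\ge0$, the class $\F(\mu,L,\sigma)$ consists of all $f$, in all dimensions, such that at every point
\[
\mu I\preceq S\preceq LI,\qquad \|Kv\|\ge\sigma\|v\|\quad\text{for all }v.
\]
We write $c=(L+\mu)/2$ and $r=(L-\mu)/2$. We call $f$ \emph{bilinearly coupled} if $K$ is constant.
\end{definition}

Thus $\|S-cI\|\le r$ and $r^2-c^2=-\mu L$. If $\sigma>0$ then $m=n$. Unequal dimensions and separate bounds are treated in Theorem~\ref{thm:centered}.

\begin{definition}[$\alpha$-coherence \cite{VA}, unconstrained case]
A point $z^*$ satisfies \emph{$\alpha$-MVI} if $\ip{g_\alpha(z)}{z-z^*}\ge0$ for all $z$. The game is \emph{$\alpha$-coherent} if every stationary point is a saddle point, some saddle point satisfies $\alpha$-MVI, and every saddle point satisfies the inequality for all nearby $z$. It is \emph{strictly} $\alpha$-coherent if the inequality is strict whenever $z$ is not a saddle point.
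\end{definition}

\section{Motivation}

\subsection{How much interaction is needed}

One obstruction applies to every algorithm.

\begin{example}\label{ex:none}
If $\sigma^2\le-\mu L$, some bilinearly coupled $f\in\F(\mu,L,\sigma)$ has no stationary point.
\end{example}
\begin{proof}
For $s\ge\sigma$ and $b\in\R^2$, the class contains
\begin{equation}\label{eq:quad}
f(x,y)=\tfrac L2x^2+sxy-\tfrac\mu2y^2+\ip bz .
\end{equation}
For $s^2=-\mu L$ its Hessian is singular. Take $b$ outside the range of the Hessian.
\end{proof}

The known condition for CGO is far from this obstruction. Let $\mu=-\rho$ with $0<\rho<L$. Theorem~1 of \cite{VA}, with unit time scale, requires
\[
-2\rho-2\alpha L^2+(\alpha-2\alpha^2L-2\alpha^3L^2)\frac{\sigma^2}{1+\alpha^2\sigma^2}>0 .
\]
This forces $\alpha L<1/2$ and $\sigma^2>2L^2$, however small $\rho$ is.

\begin{table}[h]
\centering
\caption{Interaction required by each guarantee on $\F(-\rho,L,\sigma)$, $0<\rho<L$}\label{tab:compare}
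\begin{tabular}{ll}
\toprule
Guarantee&Requirement\\
\midrule
Sufficiently bilinear games \cite{ALW}&$\sigma^2>2L\sup\|\nabla^2_{xy}f\|$, hence $\sigma^2>4L^2$\\
CGO \cite{VA}&at least $\sigma^2>2L^2$\\
Interaction dominance \cite{Gr}&$\sigma^2>\rho(L+\rho)$\\
CGO, Theorem~\ref{thm:main}&$\sigma^2>\rho L$, necessary by Example~\ref{ex:none}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Which weights work}

A second obstruction, essentially the quadratic example of \cite{VA}, shows that $\alpha$ can be too small.

\begin{example}\label{ex:circle}
If $\mu<0$ and $\sigma^2\le-\mu/\alpha$, then CGO fails to converge on a quadratic in $\F(\mu,L,\sigma)$.
\end{example}
\begin{proof}
Take $f=\frac\mu2(x^2-y^2)+sxy$ with $s^2=-\mu/\alpha$. Its only stationary point is the origin. Since $\ip{g_\alpha}z=\frac{\mu+\alpha s^2}{1+\alpha^2s^2}\|z\|^2=0$, the flow preserves $\|z\|$.
\end{proof}

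For bilinear coupling these turn out to be the only obstructions, so raising $\alpha$ never destroys the guarantee. For general coupling $\alpha$ can also be too large, and the resulting failure cannot be seen by linearizing at the stationary point.

\section{Convergence results}

\subsection{Convergence analysis in continuous time}

For $\alpha>0$ define
\begin{equation}\label{eq:lambda}
\lambda_\alpha=\inf_{s\ge\sigma}\frac{c+\alpha s^2-r\sqrt{1+\alpha^2s^2}}{1+\alpha^2s^2}
=\min_{0\le\gamma\le(1+\alpha^2\sigma^2)^{-1/2}}\Big[\frac{1-\gamma^2}\alpha+c\gamma^2-r\gamma\Big].
\end{equation}
The two forms are related by $\gamma=(1+\alpha^2s^2)^{-1/2}$.

\begin{theorem}\label{thm:main}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] For every $f\in\F(\mu,L,\sigma)$, every trajectory of \eqref{eq:flow} satisfies
\[
\|\nabla f(z(t))\|\le e^{-\lambda_\alpha t}\|\nabla f(z(0))\|\qquad(t\ge0),
\]
and $\lambda_\alpha$ is the largest constant with this property. If $\lambda_\alpha>0$, then $z(t)$ converges exponentially to a stationary point.
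\item[(ii)] If $\alpha c>1$ and $\lambda_\alpha<0$, there is a $C^\infty$ function $f\in\F(\mu,L,\sigma)$ on $\R^4\times\R^4$, quadratic outside a compact set, for which \eqref{eq:flow} has a nonconstant periodic orbit that attracts a neighborhood of itself.
\item[(iii)] If $\alpha c=1$, then $\lambda_\alpha=c\,(1-r/\sqrt{c^2+\sigma^2})$. This is positive exactly when $\sigma^2>-\mu L$, that is, exactly when every function in the class has a stationary point.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (i), we write $S+K=(cI+K)+(S-cI)$ and compute the contribution of the first part exactly. For (ii), we look for a circle along which the estimate in (i) is tight at every point. We start from a rotation-invariant quadratic that has the required gradient on the circle but the wrong Hessian. We join its Hessian to the required one by a path of matrices that all act identically on the tangent of the circle. The condition $\alpha c>1$ keeps this path inside the class. We traverse the path slowly in a thin tube around the circle, and add a cubic term to make the orbit attracting. Complete proofs are in Appendices~\ref{app:rate} and~\ref{app:cycle}.
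\end{proof}

If $\alpha c\le1$, the bracket in \eqref{eq:lambda} is at least $c-r=\mu$. So for convex-concave classes $\lambda_\alpha<0$ forces $\alpha c>1$, and the theorem decides every $\alpha$ with $\lambda_\alpha\ne0$.

\begin{corollary}\label{cor:sc}
Let $0<\mu<L$ and $\alpha_*=4/(\sqrt L-\sqrt\mu)^2$. If $0<\alpha<\alpha_*$, the CGO flow converges exponentially on every $f\in\F(\mu,L,0)$. If $\alpha>\alpha_*$, it has an attracting limit cycle on some $f\in\F(\mu,L,0)$.
\end{corollary}

The GDA flow converges on all of these games, so the cycles are caused by the competitive term. The next theorem, proved in Appendix~\ref{app:bilinear}, shows that they require the mixed Hessian to vary.

\begin{theorem}\label{thm:bilinear}
Let $\alpha>0$. The flow \eqref{eq:flow} converges to a stationary point from every initial point, for every bilinearly coupled $f\in\F(\mu,L,\sigma)$, if and only if
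\[
\sigma^2>-\mu\max\{L,1/\alpha\}.
\]
The convergence is then exponential.
\end{theorem}

We now allow separate bounds, as in \cite{VA}. Fix $m,n\ge1$, $\mu_x<L_x$, $\mu_y<L_y$ and $\sigma\ge0$. Let $\G$ be the class of $f$ such that, everywhere,
\[
\mu_xI\preceq\nabla^2_{xx}f\preceq L_xI,\qquad \mu_yI\preceq-\nabla^2_{yy}f\preceq L_yI,
\]
and the $\min\{m,n\}$ singular values of $\nabla^2_{xy}f$ are at least $\sigma$. Let $c_x,c_y$ be the midpoints and $r_x,r_y$ the half-lengths of the two intervals. The \emph{centered} CGO field is
\[
\tilde g=\big(\operatorname{diag}(c_xI,c_yI)+K\big)^{-1}g_0 .
\]
If $c_x,c_y>0$, this is ordinary CGO with $\alpha=1$ in the variables $(\sqrt{c_x}\,x,\sqrt{c_y}\,y)$. Otherwise it extends CGO by allowing weights that are not positive.

Rescaling $x$ and $y$ by positive scalars preserves the centered dynamics and condition \eqref{eq:cond} below, so we normalize $r_x=r_y=1$. Put
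\[
e(s)=\sqrt{\tfrac14(c_x+c_y)^2+s^2}-\tfrac12|c_x-c_y|,\qquad
\kappa=\begin{cases}e(\sigma)&m=n,\\ \min\{e(\sigma),|c_x|\}&m>n,\\ \min\{e(\sigma),|c_y|\}&m<n.\end{cases}
\]

\begin{theorem}\label{thm:centered}
Every $f\in\G$ has a stationary point if and only if
\begin{equation}\label{eq:cond}
\sigma^2>\max\{-\mu_xL_y,\,-\mu_yL_x\},\qquad \mu_xL_x>0\ \text{ if }m>n,\qquad \mu_yL_y>0\ \text{ if }m<n .
\end{equation}
This condition is equivalent to $\kappa>1$. When it holds, every trajectory of $\dot z=-\tilde g(z)$ converges to a stationary point, and $\|\nabla f(z(t))\|\le e^{-(1-1/\kappa)t}\|\nabla f(z(0))\|$.
\end{theorem}

Hence no convergence theorem stated in terms of these bounds, for any algorithm, can have a weaker hypothesis. The proof is in Appendix~\ref{app:centered}.

\subsection{Convergence analysis in discrete time}

\paragraph{Convergence to stationary points}
The same condition suffices in discrete time, from any initial point. The proof is also in Appendix~\ref{app:centered}.

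\begin{theorem}\label{thm:discrete}
Let $f\in\G$ with $r_x=r_y=1$, assume \eqref{eq:cond}, and let $\nabla^2_{xy}f$ be $M$-Lipschitz. If $z_{k+1}=z_k-\eta_k\tilde g(z_k)$ with $0<\eta_k\le1$ and $\eta_kM\|\nabla f(z_k)\|\le\kappa(\kappa-1)$, then
\[
\|\nabla f(z_{k+1})\|\le\Big(1-\eta_k\frac{\kappa-1}{2\kappa}\Big)\|\nabla f(z_k)\| .
\]
In particular, any constant step that is admissible at $z_0$ gives linear convergence to a stationary point.
\end{theorem}

\paragraph{Convergence to $\alpha$-coherent saddle points}
Theorem~4 of \cite{VA} assumes that $f$, its gradient and its Hessian are Lipschitz and that $\alpha$ is small. It finds a point with $\|g_\alpha\|\le\epsilon$ in $O(\epsilon^{-2})$ steps. To go faster one might differentiate $g_\alpha$, at the cost of one more derivative of $f$. This can be avoided, because an error in $K$ causes only a \emph{relative} error in $g_\alpha$.

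Let the $p$-th derivative of $f$ be $M$-Lipschitz, where $p\ge2$ and $M>0$. Put $\epsilon(h)=4Mh^p/p!$, and choose $h_0>0$ with $4|\alpha|Mh_0^{p-1}\le(p-1)!$. Iteration $k$ is as follows.
\begin{enumerate}
\item Let $\hat g_\alpha$ be the CGO field of the degree-$p$ Taylor polynomial of $f$ at $z_k$. Find $w_k$ with $\|w_k-z_k\|\le h_k$ such that
\[
\hat g_\alpha(w_k)=0\qquad\text{or}\qquad w_k=z_k-h_k\,\hat g_\alpha(w_k)/\|\hat g_\alpha(w_k)\| .
\]
\item If $\|g_\alpha(w_k)\|\le\epsilon(h_k)$, set $z_{k+1}=z_k$ and $h_{k+1}=h_k/2$.
\item Otherwise set $z_{k+1}=z_k-\frac{\sqrt3}2h_k\,g_\alpha(w_k)/\|g_\alpha(w_k)\|$ and $h_{k+1}=h_k$.
\end{enumerate}
The point $w_k$ always exists, and each iteration makes two queries of order at most $p$.

\begin{theorem}\label{thm:upper}
Let $\alpha\in\R$, and let $z^*$ satisfy $\alpha$-MVI with $\|z_0-z^*\|\le R$. For every $0<\epsilon\le\epsilon(h_0)$, the method finds $w_k$ with $\|g_\alpha(w_k)\|\le\epsilon$ within
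\[
\frac{16}3R^2\Big(\frac{4M}{p!\,\epsilon}\Big)^{2/p}+\frac1p\log_2\frac{\epsilon(h_0)}\epsilon+2
\]
iterations. If the game is $\alpha$-coherent, then $z_k$ converges to a saddle point.
\end{theorem}

For $p=2$ this gives $\min_{j\le k}\|g_\alpha(w_j)\|^2=O(k^{-2})$, with a Lipschitz Hessian as the only smoothness assumption. The method uses the whole Hessian, whereas optimistic CGO uses only the mixed block. The exponent is optimal.

\begin{theorem}\label{thm:lower}
For each $p\ge2$ there is $C_p>0$ with the following property. Let $\alpha\in\R$ and $M,R,\epsilon>0$, and suppose $T=\lfloor C_pR^2(M/\epsilon)^{2/p}\rfloor\ge1$. Take any deterministic algorithm on $\R^{2T}\times\R$ that receives $f$ and all its derivatives at each query. There is a strictly $\alpha$-coherent $f$, with $M$-Lipschitz $p$-th derivative and an $\alpha$-MVI point of norm at most $R$, such that $\|g_\alpha\|>\epsilon$ at each of the first $T$ queries.
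\end{theorem}

Both theorems are proved in Appendix~\ref{app:coherent}.

\section{Conclusion}

Suitably weighted, CGO converges under the weakest Hessian bounds that guarantee a stationary point. Too large a weight creates attracting cycles, even in strongly convex-concave games, and we have located the weight at which this happens.

Some cases remain open. For general coupling with $\mu<0$ and $\alpha c<1$, we know the exact contraction rate, but we only place the threshold for eventual convergence between the conditions of Theorems~\ref{thm:main}(i) and~\ref{thm:bilinear}. We have not treated the boundary $\lambda_\alpha=0$ when $\alpha c>1$. Finally, Theorem~\ref{thm:upper} counts queries and does not bound the arithmetic cost of finding $w_k$.

\appendix
\part*{Appendices}

\section{The contraction rate of continuous-time CGO}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
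At a nonstationary point put $u=g_0$, $v=g_\alpha$ and $s=\|Kv\|/\|v\|\ge\sigma$. Since $u=v+\alpha Kv$ and $K$ is skew,
\[
\ip uv=\|v\|^2,\qquad \ip u{Kv}=\alpha s^2\|v\|^2,\qquad \|u\|^2=(1+\alpha^2s^2)\|v\|^2 .
\]
Along the flow $\dot u=-(S+K)v$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
-\frac12\frac{d}{dt}\|u\|^2&=(c+\alpha s^2)\|v\|^2+\ip u{(S-cI)v}\\
&\ge(c+\alpha s^2)\|v\|^2-r\|u\|\|v\|\;\ge\;\lambda_\alpha\|u\|^2 .
\end{aligned}
\end{equation}
At stationary points both ends vanish, so Gr\"onwall's inequality gives the stated bound. As $\|\dot z\|\le\|u\|$, trajectories exist for all $t\ge0$. If $\lambda_\alpha>0$, their speed decays exponentially, so they converge exponentially to a point where $u=0$.

For sharpness take \eqref{eq:quad} with any $s\ge\sigma$. There $S-cI=r\operatorname{diag}(1,-1)$ and $I+\alpha K=\sqrt{1+\alpha^2s^2}\,U$ for a rotation $U$. The matrix $U^\top\operatorname{diag}(1,-1)$ is a reflection, so it has an eigenvector $v$ with eigenvalue $-1$. Choose $b$ so that $g_\alpha(0)=v$, and start at $z(0)=0$. The first inequality in \eqref{eq:key} is then an equality at $t=0$. Taking the infimum over $s$ shows that no larger constant is valid.

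If $\alpha c=1$, the bracket in \eqref{eq:lambda} is $c-r\gamma$ and the largest $\gamma$ is $c/\sqrt{c^2+\sigma^2}$. Part (iii) follows from $r^2-c^2=-\mu L$, part (i) and Example~\ref{ex:none}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
The bracket in \eqref{eq:lambda} equals
\[
\Big(\frac1\alpha-\frac1{\alpha_*}\Big)(1-\gamma^2)+\frac14\Big(\sqrt L-\sqrt\mu-(\sqrt L+\sqrt\mu)\gamma\Big)^2,\qquad \gamma\in[0,1].
\]
The square vanishes at exactly one point, which lies in $(0,1)$. So $\lambda_\alpha$ has the sign of $\alpha_*-\alpha$. Since $\alpha_*c>1$, Theorem~\ref{thm:main} applies in both cases.
\end{proof}

\section{Construction of the limit cycle}\label{app:cycle}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Since $\lambda_\alpha<0$, by continuity there is $s>\sigma$ with
\[
0<r':=\frac{c+\alpha s^2}{\sqrt{1+\alpha^2s^2}}<r .
\]
Define $\theta\in(0,\pi/2)$ by $\tan\theta=\alpha s$, and put $\omega=(c-1/\alpha)\sin\theta\cos\theta$. Then $\omega>0$ because $\alpha c>1$. From $r'=c\cos\theta+\sin^2\theta/(\alpha\cos\theta)$ we get
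\begin{equation}\label{eq:trig}
r'\sin\theta=s+\omega,\qquad c-r'\cos\theta=\omega\alpha s .
\end{equation}

\emph{Step 1: a path of Hessians.}
Identify $\R^4$ with the quaternions. For $\xi\in[0,\pi/2]$ define the unit imaginary quaternions
\[
\nu_\xi=\qi\cos\xi+\qj\sin\xi,\qquad q_\xi=\qi\sin\xi-\qj\cos\xi,\qquad a_\xi=q_\xi\cos\theta-\qk\sin\theta .
\]
Since $q_\xi^2=-1$ and $\qk q_\xi=\nu_\xi$, we have $a_\xi q_\xi=-\cos\theta-\nu_\xi\sin\theta$. Define real-linear maps by
\[
A_\xi w=cw+r'a_\xi wq_\xi,\qquad B_\xi w=\big((s+\omega)\nu_\xi-\omega\qi\big)w,\qquad
H_\xi=\begin{bmatrix}A_\xi&B_\xi\\-B_\xi&-A_\xi\end{bmatrix}.
\]
Left and right multiplications by unit imaginary quaternions are skew and orthogonal, and left ones commute with right ones. So $w\mapsto a_\xi wq_\xi$ is symmetric and orthogonal, and $A_\xi$ is symmetric with eigenvalues $c\pm r'$. The map $B_\xi$ is skew, and all its singular values equal
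\[
|(s+\omega)\nu_\xi-\omega\qi|\ge(s+\omega)-\omega=s .
\]
This is where $\omega>0$ is used. Thus each $H_\xi$ is symmetric and satisfies the Hessian bounds of $\F(\mu,L,\sigma)$, with a positive margin independent of $\xi$.

Let $v=(1,1)\in\R^4\times\R^4$, where $1$ is the quaternion unit, and let $P$ be the orthogonal projection onto $v^\perp$. By \eqref{eq:trig}, $(A_\xi+B_\xi)1=\omega(\alpha s-\qi)$. Hence
\begin{equation}\label{eq:Hv}
H_\xi v=\omega\,(\alpha s-\qi,\;-\alpha s+\qi)\qquad\text{for every }\xi .
\end{equation}
In particular $Q_\xi:=H_\xi-H_{\pi/2}$ satisfies $Q_\xi=PQ_\xi P$.

\emph{Step 2: the orbit.}
Let $\Rot_t(x,y)=(xe^{\qi t},ye^{\qi t})$. These maps are orthogonal and act on each player separately. So they preserve the Hessian bounds, and $g_\alpha(\Rot_tz)=\Rot_tg_\alpha(z)$ whenever $f$ is invariant under them. Since $q_{\pi/2}=\qi$, the matrix $H_{\pi/2}$ commutes with $\Rot_t$. Thus $\bar f(z)=\frac12z^\top H_{\pi/2}z$ is invariant.

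Put $z_\circ=\Rot_{\pi/2}v/\omega=(\qi,\qi)/\omega$ and let $\Gamma=\{\Rot_tz_\circ:t\in\R\}$. This is a circle, with tangent $-v/\omega$ at $z_\circ$. By \eqref{eq:Hv},
\[
\nabla\bar f(z_\circ)=\Rot_{\pi/2}H_{\pi/2}v/\omega=(1+\alpha s\qi,\;-1-\alpha s\qi).
\]
The matrix $K$ that belongs to the Hessian $H_0$ is $K_0(x,y)=(s\qi y,s\qi x)$. Suppose that a smooth invariant $f$ satisfies
\begin{equation}\label{eq:jet}
\nabla f(z_\circ)=\nabla\bar f(z_\circ),\qquad \nabla^2f(z_\circ)=H_0 .
\end{equation}
Then $g_0(z_\circ)=(I+\alpha K_0)v$, so $g_\alpha(z_\circ)=v$. Consequently $t\mapsto\Rot_{\omega t}z_\circ$ is a periodic solution of \eqref{eq:flow}.

\emph{Step 3: achieving \eqref{eq:jet} inside the class.}
Each $z$ in a fixed thin tube around $\Gamma$ is uniquely $\Rot_t(z_\circ+\zeta)$ with $t\in\R/2\pi\mathbb Z$ and $\zeta\perp v$ small. The map $z\mapsto\zeta(z)$ is smooth and invariant, and $\|\zeta(z)\|=\operatorname{dist}(z,\Gamma)$. At $z_\circ+\zeta$ its first derivative is $P+O(\|\zeta\|)$ and its second derivative is bounded.

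For a smooth $\psi$ on $\R^8$ supported in a small ball about $0$, set $\psi^\sharp(z)=\psi(\zeta(z))$ in the tube and $\psi^\sharp=0$ elsewhere. This function is smooth and invariant. By the chain rule,
\begin{equation}\label{eq:chain}
\nabla^2\psi^\sharp(z_\circ+\zeta)=P\,\nabla^2\psi(\zeta)\,P+O\big(\|\zeta\|\,\|\nabla^2\psi(\zeta)\|+\|\nabla\psi(\zeta)\|\big),
\end{equation}
with a constant that depends only on $\Gamma$.

Fix a smooth $\chi:\R\to[0,\pi/2]$ that is $0$ on $(-\infty,-1]$ and $\pi/2$ on $[0,\infty)$. For small $\delta>0$ put
\[
\xi(\varrho)=\chi\big(\delta\log(\varrho/\delta)\big),\qquad \psi_1(\zeta)=\tfrac12\zeta^\top Q_{\xi(\|\zeta\|)}\zeta .
\]
Then $\psi_1$ equals $\frac12\zeta^\top Q_0\zeta$ near $0$, vanishes for $\|\zeta\|\ge\delta$, and is smooth. Since $\varrho|\xi'(\varrho)|+\varrho^2|\xi''(\varrho)|=O(\delta)$, we have
\[
\nabla\psi_1=O(\delta),\qquad \nabla^2\psi_1=Q_{\xi(\|\zeta\|)}+O(\delta)
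\]
uniformly on $\|\zeta\|\le\delta$. By \eqref{eq:chain}, $f_1=\bar f+\psi_1^\sharp$ has Hessian $H_{\xi(\|\zeta\|)}+O(\delta)$ at $z_\circ+\zeta$, and it satisfies \eqref{eq:jet} exactly. By invariance and Step~1, we can fix $\delta$ so that $f_1$ satisfies the bounds of the class everywhere, with a positive margin.

\emph{Step 4: making the orbit attracting.}
Let $d=\frac12(-1,1)\in v^\perp$, and consider the cubic form
\[
\Pi(\zeta)=\tfrac43\ip\zeta d^3-\ip\zeta d\,\|P\zeta\|^2 .
\]
Since $\|d\|^2=\frac12$, its directional derivatives are $\partial_v\Pi=0$ and $\partial_d\Pi=-\frac12\|P\zeta\|^2$. So for $\zeta\perp v$, the matrix $W=\nabla^2\Pi(\zeta)$ satisfies $Wv=0$ and $Wd=-\zeta$. As $(0,1)=\frac12v+d$ and $(1,0)=\frac12v-d$, this gives $W(0,1)=-\zeta$ and $W(1,0)=\zeta$. The skew matrix $K_W$ formed from the mixed blocks of $W$ therefore satisfies
\begin{equation}\label{eq:KW}
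K_Wv=(W_{xy}1,\,-W_{yx}1)=-\zeta .
\end{equation}

Let $\chi_2$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $N,\delta'>0$ put
\[
\psi_2(\zeta)=N\,\Pi(\zeta)\,\chi_2(\|\zeta\|/\delta'),\qquad f=f_1+\psi_2^\sharp .
\]
Then $f$ satisfies \eqref{eq:jet}. By \eqref{eq:chain}, $\|\nabla^2\psi_2^\sharp\|=O(N\delta')$. So for each $N$ we can choose $\delta'$ such that $f\in\F(\mu,L,\sigma)$.

Let $g^1_\alpha$ be the CGO field of $f_1$. It is smooth and equals $v$ at $z_\circ$. Hence $|\ip\zeta{g^1_\alpha(z_\circ+\zeta)}|\le C\|\zeta\|^2$ for small $\zeta\perp v$, with $C$ independent of $N$. For $\|\zeta\|<\delta'/2$, adding $\psi_2^\sharp$ changes $g_0$ by $O_N(\|\zeta\|^2)$ and changes $K$ by $NK_W+O_N(\|\zeta\|^2)$. Expanding the inverse and using \eqref{eq:KW},
\[
g_\alpha(z_\circ+\zeta)=g^1_\alpha(z_\circ+\zeta)+\alpha N(I+\alpha K_0)^{-1}\zeta+O_N(\|\zeta\|^2).
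\]
Since $K_0$ is skew and $K_0^2=-s^2I$, we have $\ip\zeta{(I+\alpha K_0)^{-1}\zeta}=\|\zeta\|^2\cos^2\theta$. The gradient of $\frac12\operatorname{dist}(\cdot,\Gamma)^2$ at $z_\circ+\zeta$ is $\zeta$. By invariance, along any trajectory near $\Gamma$,
\[
\frac{d}{dt}\,\tfrac12\|\zeta\|^2=-\ip\zeta{g_\alpha(z_\circ+\zeta)}\le(C-\alpha N\cos^2\theta)\|\zeta\|^2+O_N(\|\zeta\|^3).
\]
Choose $N$ with $\alpha N\cos^2\theta\ge C+2$, and then choose $\delta'$. In a thin enough tube the right side is at most $-\|\zeta\|^2$. Every trajectory starting in that tube converges exponentially to $\Gamma$.
\end{proof}

\section{Bilinear coupling}\label{app:bilinear}

\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
Suppose the condition fails. Then either $\sigma^2\le-\mu L$, or $\mu<0$ and $\sigma^2\le-\mu/\alpha$. Examples~\ref{ex:none} and~\ref{ex:circle} cover these two cases.

Suppose it holds. Replace $L$ by $\max\{L,1/\alpha\}$ and $\mu$ by $\min\{\mu,1/\alpha\}$, and update $c$ and $r$. This enlarges the class, and now
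\[
\alpha\mu\le1\le\alpha L,\qquad \Delta:=\sigma^2+\mu L>0 .
\]
Since $K$ is constant, $f=f^{(1)}(x)+x^\top By-f^{(2)}(y)$. Thus $g_0=\nabla\phi+Kz$, where $\phi=f^{(1)}+f^{(2)}$ has Hessian $S$. The map $z\mapsto(cI+K)^{-1}(cz-\nabla\phi(z))$ has Lipschitz constant at most $r/\sqrt{c^2+\sigma^2}<1$, and its fixed point is stationary.

Translate that point to the origin, and subtract an affine function from $\phi$ so that $\phi(0)=0$, $\nabla\phi(0)=0$ and $g_0=\nabla\phi+Kz$ still holds. Write $w=\nabla\phi(z)$. The Hessian bounds give $\|w-cz\|\le r\|z\|$, and hence
\begin{equation}\label{eq:sector}
\|w\|^2\le2c\ip wz-\mu L\|z\|^2 .
\end{equation}
They also give $\mu\|z\|^2\le2\phi\le L\|z\|^2$.

The flow reads $w+\dot z=-K(z+\alpha\dot z)$. We take the inner product with $z+\alpha\dot z$, and separately we take norms. With $\dot\phi=\ip w{\dot z}$, this gives
\[
\ip wz=-\alpha\dot\phi-\ip z{\dot z}-\alpha\|\dot z\|^2,\qquad
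\sigma^2\|z+\alpha\dot z\|^2\le\|w\|^2+2\dot\phi+\|\dot z\|^2 .
\]
Insert \eqref{eq:sector}, and then the first relation, into the second. For $V=(\alpha\sigma^2+c)\|z\|^2+2(\alpha c-1)\phi$ we obtain
\[
\dot V\le-\Delta\|z\|^2-(\alpha^2\sigma^2+2\alpha c-1)\|\dot z\|^2\le-\Delta\|z\|^2,
\]
because $\alpha^2\sigma^2+2\alpha c-1=\alpha^2\Delta+(\alpha L-1)(1-\alpha\mu)>0$.

By the bounds on $\phi$, the ratio $V/\|z\|^2$ lies between $\alpha\Delta+r(\alpha L-1)$ and $\alpha\Delta+r(1-\alpha\mu)$. Both numbers belong to $[\alpha\Delta,\alpha(\Delta+2r^2)]$. So $\dot V\le-\Delta V/(\alpha(\Delta+2r^2))$, and $z(t)\to0$ exponentially.
\end{proof}

\section{Centered CGO in continuous and discrete time}\label{app:centered}

Write $B=\nabla^2_{xy}f$ and
\[
\bar H=\begin{bmatrix}c_xI&B\\B^\top&-c_yI\end{bmatrix}.
\]
Then $\tilde g=\bar H^{-1}\nabla f$. Under a rescaling of the players $\bar H$ transforms as the Hessian does, which justifies the normalization $r_x=r_y=1$. With it, $\|\nabla^2f-\bar H\|\le1$.

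\begin{proof}[Proof of Theorem~\ref{thm:centered}]
By the singular value decomposition, each singular value $s$ of $B$ contributes the eigenvalues
\[
\tfrac12(c_x-c_y)\pm\sqrt{\tfrac14(c_x+c_y)^2+s^2}
\]
to $\bar H$. The smaller of their moduli is $|e(s)|$. The remaining eigenvalues are $c_x$ if $m>n$, and $-c_y$ if $m<n$. The function $e$ is continuous and increases to infinity.

Squaring shows that $e(\sigma)>1$ is equivalent to
\[
\sigma^2>1+|c_x-c_y|-c_xc_y=\max\{(1-c_x)(1+c_y),\,(1+c_x)(1-c_y)\}.
\]
This is the first inequality in \eqref{eq:cond}. Also $\mu_xL_x=c_x^2-1$ and $\mu_yL_y=c_y^2-1$. So \eqref{eq:cond} is equivalent to $\kappa>1$.

Suppose $\kappa\le1$. Either $e(s)=1$ for some $s\ge\sigma$, or a remaining eigenvalue has modulus at most $1$. In both cases some admissible constant $B$ gives $\bar H$ an eigenvalue $t\in[-1,1]$. The singular matrix $\bar H-tI$ satisfies the bounds of $\G$. A quadratic with this Hessian and a linear term outside its range has no stationary point.

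Suppose $\kappa>1$. Then $\|\bar H^{-1}\|\le1/\kappa$ everywhere. Along the flow,
\[
\tfrac{d}{dt}\nabla f=-\nabla f-(\nabla^2f-\bar H)\bar H^{-1}\nabla f,
\]
so $\frac12\frac d{dt}\|\nabla f\|^2\le-(1-1/\kappa)\|\nabla f\|^2$. Since $\|\dot z\|\le\|\nabla f\|/\kappa$, the trajectory exists for all time and converges to a stationary point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Put $u=\nabla f(z_k)$ and $d=z_{k+1}-z_k$. Then $\bar H(z_k)d=-\eta_ku$ and $\|d\|\le\eta_k\|u\|/\kappa$. We have
\[
\nabla f(z_{k+1})=(1-\eta_k)u+\int_0^1\big(\nabla^2f(z_k+td)-\bar H(z_k)\big)d\;\mathrm dt .
\]
The matrix in the integral has norm at most $1+Mt\|d\|$. Therefore
\[
\|\nabla f(z_{k+1})\|\le\Big(1-\eta_k\frac{\kappa-1}\kappa+\frac{M\eta_k^2\|u\|}{2\kappa^2}\Big)\|u\|\le\Big(1-\eta_k\frac{\kappa-1}{2\kappa}\Big)\|u\| .
\]
The gradient norm does not increase, so a constant step stays admissible. The step lengths then decay geometrically, and $z_k$ converges linearly to a stationary point.
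\end{proof}

\section{Convergence for $\alpha$-coherent functions}\label{app:coherent}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Compose $w\mapsto w-\hat g_\alpha(w)$ with the projection onto the ball of radius $h_k$ about $z_k$. By Brouwer's theorem this map has a fixed point in the ball. There $-\hat g_\alpha$ is zero or an outward normal, so the fixed point is a valid $w_k$.

Evaluate all fields at $w_k$, and let hats denote those of the Taylor polynomial. Taylor's theorem gives
\[
\|\hat g_0-g_0\|\le\frac{Mh_k^p}{p!}=\frac{\epsilon(h_k)}4,\qquad
|\alpha|\,\|\hat K-K\|\le\frac{|\alpha|Mh_k^{p-1}}{(p-1)!}\le\frac14 .
\]
From the identity $(I+\alpha\hat K)(\hat g_\alpha-g_\alpha)=\hat g_0-g_0+\alpha(K-\hat K)g_\alpha$ we conclude that
\[
\|\hat g_\alpha-g_\alpha\|\le\tfrac14\epsilon(h_k)+\tfrac14\|g_\alpha\| .
\]

Suppose step 3 is taken. Then $\|\hat g_\alpha-g_\alpha\|<\frac12\|g_\alpha\|$. So $\hat g_\alpha\ne0$, and its angle with $g_\alpha$ is at most $\pi/6$. By the choice of $w_k$,
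\[
\ip{g_\alpha}{z_k-w_k}\ge\tfrac{\sqrt3}2h_k\|g_\alpha\| .
\]
For every $z'$ with $\ip{g_\alpha(w_k)}{w_k-z'}\ge0$, expanding the square now gives
\begin{equation}\label{eq:fejer}
\|z_{k+1}-z'\|^2\le\|z_k-z'\|^2-\tfrac34h_k^2 .
\end{equation}
This applies to $z'=z^*$.

Let $j\ge0$ be least such that $\bar h=2^{-j}h_0$ has $\epsilon(\bar h)\le\epsilon$. Then $\bar h\ge\frac12(p!\,\epsilon/(4M))^{1/p}$ and $j\le1+\frac1p\log_2(\epsilon(h_0)/\epsilon)$. By \eqref{eq:fejer}, step 3 is taken at most $\frac43R^2/\bar h^2$ times before the $(j+1)$-st halving. At that halving $\|g_\alpha(w_k)\|\le\epsilon$. Adding the two counts proves the bound.

It follows that there are infinitely many halvings, that $h_k\to0$, and that $(z_k)$ is bounded. Let $\bar z$ be a cluster point of $z_k$ along the halving iterations. Then $g_\alpha(\bar z)=0$. Under $\alpha$-coherence, $\bar z$ is a saddle point, and $\ip{g_\alpha(z)}{z-\bar z}\ge0$ on a ball of some radius $2\delta>0$ about $\bar z$. Once $\|z_k-\bar z\|\le\delta$ and $h_k\le\delta$, the point $w_k$ lies in that ball. By \eqref{eq:fejer} with $z'=\bar z$ and induction, $\|z_k-\bar z\|$ is nonincreasing from then on. Hence $z_k\to\bar z$.
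\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix smooth functions on $\R$ with the following properties.
\begin{itemize}
\item $\Psi$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
\item $\Phi$ is nonnegative and nondecreasing, with $\Phi'\ge1$ on $[-1,1]$ and $\Phi'=0$ outside $(-2,2)$.
\item $\Lambda$ vanishes on $[-\frac12,\frac12]$ and is affine on $(-\infty,-3]$ and on $[3,\infty)$. Also $(t-2)\Lambda'(t)\ge0$, strictly when $|t|\ge1$ and $t\ne2$.
\end{itemize}
For $u\in\R^T$, with $u_0=1$, put
\[
G(u)=\sum_{i=1}^T\big[\Psi(-u_{i-1})\Phi(-u_i)-\Psi(u_{i-1})\Phi(u_i)+\Lambda(u_i)\big].
\]
Then $\partial_iG=\Lambda'(u_i)-d_i$, where
\[
d_i=\Psi(-u_{i-1})\Phi'(-u_i)+\Psi(u_{i-1})\Phi'(u_i)+\Psi'(-u_i)\Phi(-u_{i+1})+\Psi'(u_i)\Phi(u_{i+1}),
\]
and the last two terms are absent for $i=T$. We have $d_i\ge0$, and $d_i=0$ when $u_i\ge2$. Hence
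\[
(u_i-2)\,\partial_iG\ge(u_i-2)\Lambda'(u_i)\ge0 .
\]
If $i$ is the first index with $|u_i|<1$, then $|u_{i-1}|\ge1$, so $d_i\ge1$ and $\partial_iG\le-1$. If there is no such index, then $(u_i-2)\Lambda'(u_i)>0$ whenever $u_i\ne2$. So with $u^*=(2,\dots,2)$, we have $\ip{\nabla G(u)}{u-u^*}>0$ for all $u\ne u^*$. In particular $u^*$ minimizes $G$.

For $h>0$ and $U\in\R^{2T\times T}$ with orthonormal columns, let
\[
f(x,y)=2\epsilon h\Big(G(U^\top x/h)-\sqrt{1+y^2/h^2}\Big).
\]
Here $K=0$, so $g_\alpha=g_0$ for every $\alpha$. The stationary points and the saddle points both form the set $\{U^\top x=hu^*,\ y=0\}$. Each of them satisfies $\alpha$-MVI, strictly off this set. So $f$ is strictly $\alpha$-coherent, and it has an $\alpha$-MVI point of norm $2h\sqrt T$.

Each summand of $G$ involves at most two adjacent coordinates and has bounded derivatives of order $p+1$. Since $\sum_i|v_i|^{p+1}\le\|v\|^{p+1}$ for every $v$, the $(p+1)$-st derivative of $f$ has norm at most $2\epsilon\ell_p/h^p$, with $\ell_p$ independent of $T$ and $U$. Take $h=(2\epsilon\ell_p/M)^{1/p}$ and $C_p=\frac14(2\ell_p)^{-2/p}$. Then the $p$-th derivative is $M$-Lipschitz and $2h\sqrt T\le R$.

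We choose $U$ as the algorithm runs. On receiving the $k$-th query $(x^k,y^k)$, $k\le T$, choose the unit column $U_k$ orthogonal to $U_1,\dots,U_{k-1}$ and to $x^1,\dots,x^k$. This is possible in dimension $2T$. For the final $U$, the coordinates $u_k,\dots,u_T$ of $U^\top x^k/h$ vanish. Near this query the summands with $i>k$ are therefore zero. So the answer depends only on $U_1,\dots,U_k$ and is consistent with all later choices. Since $u_k=0$, some partial derivative of $G$ is at most $-1$ there, and $\|g_\alpha(x^k,y^k)\|\ge2\epsilon$.
\end{proof}

\end{document}
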